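# A convexity proof of asymptotic normality for least weighted squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic normality of the least weighted squares (LWS) estimator, stated by Čížek (2007, Theorem 5.1) for β-mixing data, symmetric errors, and piecewise Lipschitz weights. As printed, that theorem is false: LWS can be inconsistent, and the covariance formula ignores serial correlation. Under the original assumptions, we show that a consistent LWS estimator is asymptotically linear, and that it has the stated normal limit if its scores are uncorrelated. Consistency is proved under an identification condition, which follows from the original assumptions if the error density is unimodal. The proof writes the objective function as a signed mixture of convex functions, so that its quadratic expansion has to be checked only one point at a time. It extends to estimated weights that are uniformly Lipschitz apart from finitely many jumps, whose locations converge at a polynomial rate.

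*Keywords:* asymptotic normality, convexity, least weighted squares, mixing

*JEL classification:* C13, C20, C22

## 1 Introduction

Many robust regression methods weight each squared residual according to its rank. The best known are the least trimmed squares (LTS; Rousseeuw, 1985) and the least weighted squares (LWS; Víšek, 2002). Their objective functions are in general neither smooth nor convex, and the ranks change with the parameter. This has made their asymptotic theory long.

The usual route is to prove asymptotic linearity of the normal equations. For LTS, Víšek (2006) follows it in a series of three papers, and Čížek (2006) follows it under dependence. Mašíček (2004a,b) treats general weights for independent data, in regression with bounded regressors and in the location model. Čížek (2007, Theorem 5.1) states asymptotic normality of LWS for general weights under β-mixing, as the basis of his two-step estimator (2S-LWS). His proof is given for step weights only and imports the linearity theorem of Čížek (2006). Zuo (2023) offers a shorter empirical-process treatment of LTS for independent data. Its curvature matrix lacks the density term in (8) below, however, so its limit covariance is not the one considered here.

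In this paper, we reprove the theorem of Čížek (2007) from one observation: the sum of the $k$ largest squared residuals is convex in the parameter, and the LWS objective is a signed mixture of such sums. This has three benefits: (i) the asymptotic linear representation of a consistent estimator requires only a covariance inequality from the literature; (ii) normal equations, ties, and expansions of sample quantiles play no role; and (iii) jumps and continuous parts of the weight function are handled by one argument, which gives the rate and the limit distribution together.

The printed statement needs two corrections, because its assumptions imply neither identification nor uncorrelated scores. The original proof uses both. We make them explicit and otherwise keep the full generality of the theorem. The printed two-step result (Corollary 5.2 there) is false even after these corrections, and we prove it only under different conditions on the estimated weights. All these comments refer to the 2007 discussion paper.

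The ingredients of the proof are known. Mixtures of upper tail sums and their variational formula come from the theory of risk measures (Rockafellar and Uryasev, 2000; Acerbi, 2002). Zhou and Yuan (2026) combine them with empirical-process theory to study minimizers of convex mixtures for independent data. Trimmed sums are written as differences of convex functions in optimization (e.g., Gotoh et al., 2018). Convexity replaces uniformity arguments in Heiler and Willers (1988) and Pollard (1991), and summation over geometric scales goes back to Huber (1967). Lemma A.1 adapts the Rademacher–Menshov argument with random signs of Rio (2017, Chapter 7). Our contribution is to combine these ideas for the nonconvex LWS objective.

Section 2 defines the estimator and decomposes its objective function. Section 3 states the results and Section 4 gives the counterexamples. The appendices contain the proofs.

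## 2 Least weighted squares and convex sums

The model is

$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with $x_i,\beta^0\in\mathbb R^p$. We parametrize by $t=\beta-\beta^0$ and write $r^2_{[1]}(t)\le\dots\le r^2_{[n]}(t)$ for the ordered values of $(\varepsilon_i-x_i^\top t)^2$. Given a weight function $w$, the LWS estimator is $\hat\beta_n=\beta^0+\hat t$, where $\hat t$ is any measurable minimizer over $\mathbb R^p$ of

$$S_n(t)=\frac1n\sum_{i=1}^n w(v_i)\,r^2_{[i]}(t),\qquad v_i=\frac{2i-1}{2n}.\tag{2}$$

The 2S-LWS estimator uses a data-dependent function $\hat w_n$ in place of $w$.

The weight functions considered below are left-continuous and of bounded variation. Thus $w(v)=\int I(v>u)\,d\mu(u)$ on $(0,1)$ for a finite signed measure $\mu$ on $[0,1)$, and

$$S_n(t)=\int T_u(t)\,d\mu(u),\qquad T_u(t)=\frac1n\sum_{i:\,v_i>u}r^2_{[i]}(t).\tag{3}$$

Each $T_u$ is convex, being a maximum of sums of squares over index sets of a fixed size.

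Sorting can be removed from $T_u$ as follows. The sum of the $k$ largest of $s_1,\dots,s_n\ge0$ equals

$$\min_{z\ge0}\Big\{kz^2+\sum_{i=1}^n(s_i-z^2)_+\Big\}.\tag{4}$$

Indeed, $s_i\le z^2+(s_i-z^2)_+$ gives one inequality, and equality holds at $z^2=s_{[n-k]}$, where $s_{[0]}=0$.

## 3 Asymptotics of LWS and 2S-LWS

### 3.1 Assumptions

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_r$ for the $L^r$ norm. The distribution function of $\varepsilon_i^2$ is $G$, and that of $|\varepsilon_i|$ is $H(z)=G(z^2)$, $z\ge0$.

**Assumption A**

**A1** The sequence $(x_i,\varepsilon_i)$ is weakly stationary and absolutely regular. For some $r>2$, its $r$th moments are bounded and its mixing coefficients satisfy $m^{r/(r-2)}(\log m)^{2(r-1)/(r-2)}\beta_m\to0$. The matrix $Q=Ex_ix_i^\top$ is nonsingular.

**A2** The errors have a common symmetric, bounded, continuously differentiable density $f$. For each $i$, $\varepsilon_i$ is independent of $x_i$.

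**A3** On $(0,1)$, the function $w$ is nonnegative, bounded, and left-continuous, with a bounded derivative outside a finite set $\{d_1,\dots,d_J\}$.

This is Assumption A of Čížek (2007), with the moment condition read as uniform in $i$ and without the growth condition on $\max_i\|x_i\|$. We do not require strict stationarity, monotone weights, or a positive density at any quantile. By A2, $H$ is Lipschitz and $U_i=H(|\varepsilon_i|)$ is uniform on $(0,1)$.

For identification, let $H_{n,t}$ be the empirical distribution function of $|\varepsilon_i-x_i^\top t|$ and let $W(u)=\int_u^1w(v)\,dv$. Define

$$L_{n,M}(t)=\int_0^MW\{EH_{n,t}(z)\}\,2z\,dz,\qquad L^0=\int_0^\infty W\{H(z)\}\,2z\,dz.$$

The first is the population objective with absolute residuals capped at $M$. The second is the uncapped population objective at $\beta^0$.

**Assumption ID** For every $\rho>0$, there is $M<\infty$ such that $\liminf_n\inf_{\|t\|\ge\rho}L_{n,M}(t)>L^0$.

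### 3.2 Asymptotic normality

The scores and the curvature constant are

$$\xi_i=x_i\varepsilon_iw\{G(\varepsilon_i^2)\},\qquad C=-\int\varepsilon\,w\{G(\varepsilon^2)\}f'(\varepsilon)\,d\varepsilon.\tag{5}$$

As in the original theorem, $C$ is assumed to exist, possibly as an improper integral, and to be nonzero.

**Theorem 3.1** *Let Assumption A hold and $C\ne0$.*

*(i) Under Assumption ID, $\hat\beta_n$ is consistent. Assumption ID holds if $f$ is nonincreasing on $[0,\infty)$.*

*(ii) If $\hat\beta_n$ is consistent, then $C>0$ and*

$$\sqrt n(\hat\beta_n-\beta^0)=C^{-1}Q^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)=O_p(1).\tag{6}$$

*(iii) If $\hat\beta_n$ is consistent and $\operatorname{var}(n^{-1/2}\sum_{i\le n}\xi_i)\to\Sigma$, then*

$$\sqrt n(\hat\beta_n-\beta^0)\xrightarrow{\mathcal L}N(0,\,C^{-2}Q^{-1}\Sigma Q^{-1}).\tag{7}$$

*If the scores are uncorrelated, $\Sigma$ exists and the covariance matrix in (7) is $V_w=C^{-2}Q^{-1}\operatorname{var}(\xi_1)Q^{-1}$.*

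The limit $N(0,V_w)$ is the one in Čížek (2007, Theorem 5.1). The scores are uncorrelated, for instance, if $\varepsilon_i$ is conditionally symmetric given $x_i$ and the past. The matrix $\Sigma$ also exists under strict stationarity. Whenever it exists, the original conclusion holds *if and only if* $\hat\beta_n$ is consistent and $\Sigma=\operatorname{var}(\xi_1)$.

For estimated weights, write $w(v)=w_c(v)+\sum_{j\le J}b_jI(v>d_j)$ with $w_c$ Lipschitz.

**Corollary 3.2** *Let Assumption A hold, $C\ne0$, and*

$$\hat w_n(v)=\hat w_{c,n}(v)+\sum_{j\le J}\hat b_jI(v>\hat d_j)\ge0.$$

*Suppose that $\hat w_{c,n}$ has Lipschitz constant $O_p(1)$, that $\hat w_{c,n}(v)\to w_c(v)$ and $\hat b_j\to b_j$ in probability for all $v$ and $j$, and that $\hat d_j-d_j=O_p(n^{-\alpha})$ for some $\alpha>0$. Then (i)–(iii) hold for the 2S-LWS estimator.*

The weights may depend on the sample in any way. The corollary covers step functions with estimated heights, and trimming at an estimated level that converges at a polynomial rate to a point of $(0,1)$. We do not claim it for the other weighting schemes of Čížek (2007).

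Both results rest on one expansion. For $u\in[0,1)$, let $q_u=\min\{z\ge0:H(z)=u\}$ and

$$\begin{gathered}Z_u=\frac1n\sum_{i=1}^nx_i\varepsilon_iI(U_i>u),\qquad c(u)=1-u+2q_uf(q_u),\\ R_u(t)=T_u(t)-T_u(0)+2t^\top Z_u-c(u)\,t^\top Qt.\end{gathered}\tag{8}$$

Let $\nu$ be Lebesgue measure on $[0,1)$ plus unit masses at $0,d_1,\dots,d_J$.

**Proposition 3.3** *Under Assumption A, for every positive sequence $\rho_n\to0$,*

$$\sup_{\|t\|\le\rho_n}\frac{\int|R_u(t)|\,d\nu(u)}{\|t\|^2+1/n}\to0\quad\text{in probability}.$$

By A3, $|\mu|$ is bounded by a multiple of $\nu$. Moreover, $\int Z_u\,d\mu$ equals $\bar\xi_n=n^{-1}\sum_i\xi_i$. Hence, for any random $t=o_p(1)$,

$$S_n(t)-S_n(0)=-2t^\top\bar\xi_n+\Big(\int c\,d\mu\Big)t^\top Qt+o_p(\|t\|^2+1/n).\tag{9}$$

Representation (6) follows by completing the square.

## 4 Role of the additional conditions

In the following examples, $p=1$, $x_i=1$, Assumption A holds, and $C>0$.

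**Example 4.1 (identification).** Let $w(v)=I(v\le1/2)$. Take independent errors with a smooth symmetric density that vanishes at 10 and gives mass $1/4$ to each of $[9,10]$ and $[10,11]$. Then $C=1/2$. For $|t|\le1$, all absolute residuals are at least 8, so $S_n(t)\ge32$. At least half of the errors have the same sign, so $\min\{S_n(10),S_n(-10)\}\le1$. Thus $|\hat\beta_n-\beta^0|>1$ almost surely for every $n$.

**Example 4.2 (serial correlation).** Let $w=1$ and $\varepsilon_i=(\eta_i+\eta_{i-1})/\sqrt2$ with independent standard normal $\eta_i$. LWS is the sample mean and its limit law is $N(0,2)$, whereas $V_w=1$.

**Example 4.3 (estimated weights).** Čížek (2007, Corollary 5.2) requires only that $\hat w_n$ be bounded and converge to $w$, with a rate on compact subsets of $(0,1)$. This does not suffice even for independent data under Assumption ID.

Let $w(v)=I(v\le1/2)$. Take independent errors with all moments finite and a smooth, positive, symmetric density such that $f'<0$ on $(0,1]$, $f<f(1)$ on $(1,\infty)$, and $H(1)>1/2$. Using thin spikes, arrange also that $kf(k)=1$ for all large integers $k$. For $0<z\le1$, the interval $[-z,z]$ is the unique most probable one of its length. Hence $L_{n,1}(t)$, which is continuous and free of $n$, exceeds $L^0$ for $t\ne0$ and in the limit $|t|\to\infty$. So Assumption ID holds.

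Now let $w_k(v)=w(v)+I\{H(k)<v<1\}$. For this weight function, the curvature in (9) is $C+c\{H(k)\}$, which tends to $C+2$. Fix $k$ and a compact interval $\mathcal J$. Completing the square in (9) on the event $\sqrt n\,\hat t\in\mathcal J$, as in Appendix B, gives

$$\limsup_nP(\sqrt n\,\hat t\in\mathcal J)\le N(0,V_k)(\mathcal J),\qquad\text{where } V_k\to V'=V_wC^2/(C+2)^2.$$

Choose $\mathcal J$ with $N(0,V')(\mathcal J)<N(0,V_w)(\mathcal J)$, and let $k(n)\to\infty$ slowly enough. Then $\hat w_n=w_{k(n)}$ eventually equals $w$ on each compact subset of $(0,1)$, but $\sqrt n\,\hat t$ does not converge to $N(0,V_w)$.

## 5 Conclusion

Although the LWS objective need not be convex, it is a signed mixture of convex functions. For symmetric errors and β-mixing data, this reduces its local theory to a variance bound at a single parameter value. Consistency is a separate matter and requires identification. Estimated weights need some control near $v=1$; the conditions of Corollary 3.2 are sufficient, but we do not claim that they are the weakest possible.

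## A Proof of the quadratic expansion

Assumption A holds throughout. The constants $K$ may change from line to line and do not depend on $n,i,u,z,t$, or $\delta$.

If each $g_i$ is a real function of $(x_i,\varepsilon_i)$, the inequality of Davydov (1968) gives

$$|\operatorname{cov}(g_i,g_{i+m})|\le K\beta_m^{1-2/r}\|g_i\|_r\|g_{i+m}\|_r.$$

By A1, $\beta_m^{1-2/r}=o\{m^{-1}(\log m)^{-2(r-1)/r}\}$, which is summable. Therefore

$$\operatorname{var}\Big(\frac1n\sum_{i=1}^ng_i\Big)\le\frac Kn\max_i\|g_i\|_r^2.\tag{10}$$

For monotone families, this bound becomes uniform at the cost of a logarithm.

**Lemma A.1** *For $z$ in a closed interval $A\subset[0,\infty)$, let $g_i(z)$ be a function of $(x_i,\varepsilon_i)$. Suppose that it is monotone in $z$, in a direction that may depend on $(x_i,\varepsilon_i)$, that it is almost surely continuous at each fixed $z$, and that $\|\sup_z|g_i(z)|\|_r\le B$. Then $Y(z)=n^{-1}\sum_i\{g_i(z)-Eg_i(z)\}$ satisfies*

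$$E\sup_{z\in A}|Y(z)|\le KBn^{-1/2}\log n,\qquad n\ge2.$$

*Proof:* By splitting each $g_i$ according to its direction, we may assume that all are nondecreasing. If $A$ is unbounded, adjoin $z=\infty$ by taking limits. The function $n^{-1}\sum_iEg_i(z)$ is continuous and increases by at most $2B$. Take $N=2^l\in[n,2n)$ and points $z_0\le\dots\le z_N$ spanning $A$, such that it increases by at most $2B/N$ between neighbors. By monotonicity,

$$\sup_z|Y(z)|\le\max_k|Y(z_k)|+2B/N.$$

Let $D_1,D_2,\dots$ be the increments of $Y$ over the dyadic blocks of the grid that have one fixed length. For any choice of signs, $\sum_j\pm D_j$ is a centered average of variables bounded by $2\sup_z|g_i(z)|$. Averaging (10) over all signs gives

$$E\max_jD_j^2\le\sum_jED_j^2=\operatorname{ave}_\pm E\Big(\sum_j\pm D_j\Big)^2\le KB^2/n.$$

Each $Y(z_k)$ equals $Y(z_0)$, to which (10) applies, plus at most one increment of each of the $l+1$ lengths. □

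The next lemma bounds the remainder at a single point.

**Lemma A.2** *There is $\kappa>0$ such that, for every $\eta>0$, all $\delta\in[n^{-1/2},1]$, and all $\|t\|\le2\delta$,*

$$P\Big\{\int|R_u(t)|\,d\nu(u)>\eta\delta^2\Big\}\le K_\eta\delta^\kappa.$$

*Proof:* By enlarging $K_\eta$, we may assume that $\delta$ is small. Then $n^{-1/2}\log n\le2\delta\log(1/\delta)$. Fix any $0<\gamma\le\min(1-2/r,\,2/3)$.

*Step 1: truncation.* Let $a_i=x_i^\top t\,I(|x_i^\top t|\le\delta^\gamma)$ and $\bar a_i=x_i^\top t-a_i$. Since $\|x_i^\top t\|_r\le K\delta$,

$$E|\bar a_i|+E\bar a_i^2\le K\delta^{r-\gamma(r-1)}\le K\delta^{2+\gamma}.$$

Let $\tilde R_u$ be $R_u(t)$ with $x_i^\top t$ replaced by $a_i$ and $t^\top Qt$ replaced by $n^{-1}\sum_iEa_i^2$. Then

$$|R_u(t)-\tilde R_u|\le\frac1n\sum_i\{\bar a_i^2+4|\bar a_i\varepsilon_i|+c(u)E\bar a_i^2\}.$$

By Chebyshev's inequality,

$$z\le K\{1-H(z)\}^{-1/2},\qquad\text{so that}\qquad c(u)\le K(1-u)^{-1/2}.\tag{11}$$

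Thus $c$ is $\nu$-integrable. As $\bar a_i$ and $\varepsilon_i$ are independent, $E\int|R_u(t)-\tilde R_u|\,d\nu\le K\delta^{2+\gamma}$.

*Step 2: removal of the ranks.* For fixed $u$, define

$$g_i(z)=\{(\varepsilon_i-a_i)^2-z^2\}_+-(\varepsilon_i^2-z^2)_++2a_i\varepsilon_iI(U_i>u).$$

The difference of the minima of two functions lies between the values of their difference at the two minimizers. By (4), $\tilde R_u$ therefore lies between two values of $n^{-1}\sum_i\{g_i(z)-c(u)Ea_i^2\}$. They are taken at the $j$th order statistics of $|\varepsilon_i-a_i|$ and of $|\varepsilon_i|$, where $|j/n-u|\le1/(2n)$.

We have $|P(|\varepsilon_i-a_i|\le z)-H(z)|\le K\delta$. By Lemma A.1, the empirical distribution functions of both samples thus have expected uniform distance at most $K\delta\log(1/\delta)$ from $H$. Outside an event of probability at most $K\delta^{1/3}\log(1/\delta)$, both distances are at most $\delta^{2/3}$. Since $H$ is continuous, both order statistics then lie in

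$$A_u=\{z\ge0:|H(z)-u|\le2\delta^{2/3}\},$$

simultaneously for all $u$. In that case $|\tilde R_u|\le X_u+B_u$, where

$$X_u=\sup_{z\in A_u}\Big|\frac1n\sum_i\{g_i(z)-Eg_i(z)\}\Big|,\qquad B_u=\max_i\sup_{z\in A_u}|Eg_i(z)-c(u)Ea_i^2|.$$

*Step 3: the random part.* Because $H$ is Lipschitz and $|a_i|\le\delta^\gamma$, there is a constant $K_0$ with the following property. If $z\in A_u$ and $U_i>u+K_0\delta^\gamma$, then $|\varepsilon_i|$ and $|\varepsilon_i-a_i|$ both exceed $z$, and $g_i(z)=a_i^2$. If $z\in A_u$ and $U_i<u-K_0\delta^\gamma$, then both are below $z$, and $g_i(z)=0$. Hence

$$\sup_{z\in A_u}|g_i(z)|\le a_i^2+4|a_i\varepsilon_i|\,I(|U_i-u|\le K_0\delta^\gamma).$$

By independence, the right side has $L^r$ norm at most $K\delta\{\delta^\gamma+e(u)\}$, where

$$e(u)=\|\varepsilon_1I(|U_1-u|\le K_0\delta^\gamma)\|_r.$$

Fubini's theorem gives $\int_0^1e(u)^r\,du\le K\delta^\gamma$. At an atom of $\nu$, we also have $e(u)^r\le K\delta^\gamma$, because $u<1$ and $\varepsilon_1$ is bounded on the event in question for small $\delta$. So $\int e\,d\nu\le K\delta^{\gamma/r}$. Since $g_i$ is continuous and monotone in $z$, Lemma A.1 yields

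$$E\int X_u\,d\nu\le K\delta^{2+\gamma/r}\log(1/\delta).$$

*Step 4: the mean.* Let $\ell_z(a)=E\{(\varepsilon_1-a)^2-z^2\}_+$. By independence and symmetry, $Eg_i(z)=E\{\ell_z(a_i)-\ell_z(0)\}$. Differentiation gives

$$\begin{gathered}\ell_z'(a)=-2E(\varepsilon_1-a)I(|\varepsilon_1-a|>z),\qquad\ell_z'(0)=0,\\ \tfrac12\ell_z''(a)=P(|\varepsilon_1-a|>z)+z\{f(z+a)+f(z-a)\}.\end{gathered}$$

By Taylor's formula, $B_u\le K\delta^2\omega_\delta(u)$ with

$$\omega_\delta(u)=\sup\{|\tfrac12\ell_z''(a)-c(u)|:z\in A_u,\ |a|\le\delta^\gamma\}.$$

As $\delta\to0$, the interval $A_u$ shrinks to the compact set $\{H=u\}$. On this set $\frac12\ell_z''(0)=c(u)$, because $f$ vanishes there unless the set is a single point. By continuity, $\omega_\delta(u)\to0$ for each $u$. For $u\le1-4\delta^{2/3}$, we have $1-H\ge(1-u)/2$ on $A_u$, so (11) gives $\omega_\delta(u)\le K(1-u)^{-1/2}$. By dominated convergence, these $u$ contribute $o(\delta^2)$ to $\int B_u\,d\nu$.

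The remaining $u$ have $\nu$-measure $4\delta^{2/3}$. For all $z$ and $|a|\le1$, the Cauchy–Schwarz inequality gives

$$|\ell_z'(a)|\le2|a|+2E|\varepsilon_1|I\big(\big||\varepsilon_1|-z\big|\le|a|\big)\le K|a|^{1/2}.$$

Thus $B_u\le K\delta^{3/2}+K\delta^2c(u)$, and these $u$ contribute $O(\delta^{13/6})$. Altogether $\int B_u\,d\nu=o(\delta^2)$ as $\delta\to0$, uniformly in $n$ and $t$.

Applying Markov's inequality to the bounds of Steps 1 and 3 now proves the lemma with $\kappa=\gamma/(2r)$. □

Convexity carries the bound from finitely many points to a cube.

**Lemma A.3** *Let $\varphi$ be convex on $\mathbb R^p$, let $\chi$ be a nonnegative quadratic form, and let $\Gamma=m^{-1}\mathbb Z^p\cap[-2,2]^p$ for an integer $m\ge1$. Put $\Delta=\max_\Gamma|\varphi-\chi|$ and $\theta=\max_{\|s\|\le1/m}\chi(s)$. Then $|\varphi-\chi|\le3\Delta+3\theta$ on $[-1,1]^p$.*

*Proof:* Any $s\in[-2,2]^p$ is the mean of a random vertex $V$ of its grid cell. Hence

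$$\varphi(s)\le E\chi(V)+\Delta=\chi(s)+E\chi(V-s)+\Delta\le\chi(s)+\theta+\Delta.$$

For $s\in[-1,1]^p$ with nearest grid point $v$, apply this bound at $2v-s$:

$$\varphi(s)\ge2\varphi(v)-\varphi(2v-s)\ge2\chi(v)-\chi(2v-s)-\theta-3\Delta.$$

Finally, $2\chi(v)-\chi(2v-s)=\chi(s)-2\chi(s-v)\ge\chi(s)-2\theta$. □

*Proof of Proposition 3.3:* Apply Lemma A.3 to $\varphi(s)=T_u(\delta s)-T_u(0)+2\delta s^\top Z_u$ and $\chi(s)=\delta^2c(u)s^\top Qs$, and integrate over $u$:

$$\sup_{\|t\|\le\delta}\int|R_u(t)|\,d\nu\le3\sum_{s\in\Gamma}\int|R_u(\delta s)|\,d\nu+K\delta^2/m^2.$$

Given $\eta>0$, fix $m$ with $K/m^2\le\eta$. By Lemma A.2, the left side exceeds $2\eta\delta^2$ with probability at most $K_\eta\delta^\kappa$.

We may assume $\rho_n\ge n^{-1/2}$. Over the scales $\delta=2^jn^{-1/2}\le2\rho_n$, $j\ge0$, these probabilities sum to $O(\rho_n^\kappa)$, which tends to zero. For each $\|t\|\le\rho_n$, one of the scales satisfies $\|t\|\le\delta$ and $\delta^2\le4\|t\|^2+1/n$. The supremum in the proposition is therefore at most $8\eta$ with probability tending to one. □

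## B Proofs of asymptotic properties

We use three further classical results. The last two serve only for consistency.

- *Central limit theorem* (Herrndorf, 1984). Let $\zeta_i$ be centered and bounded in $L^r$, $r>2$, with strong mixing coefficients satisfying $\sum_m\alpha_m^{1-2/r}<\infty$. If $\operatorname{var}(n^{-1/2}\sum_{i\le n}\zeta_i)\to\tau^2$, then $n^{-1/2}\sum_{i\le n}\zeta_i\to N(0,\tau^2)$ in law. The case $\tau=0$ is trivial.
- *Coupling* (Berbee, 1979). Suppose that the β-coefficient between each term of a sequence of random vectors and all its predecessors is at most $b$. Then there is an independent sequence with the same marginals, each term of which differs from the original with probability at most $b$.
- *Vapnik–Chervonenkis theorem* (see Pollard, 1990). For $N$ independent vectors in $\mathbb R^{p+1}$, not necessarily identically distributed, the expected supremum over half-spaces of the absolute difference between the empirical measure and its mean tends to zero as $N\to\infty$.

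*Proof of Theorem 3.1(ii) and (iii):* We first show that $\int c\,d\mu=C$. The function $f'$ vanishes where $H$ is locally constant. Hence integration by parts gives, for $u<H(b)$,

$$-2\int_0^bz\,I\{H(z)>u\}f'(z)\,dz=c(u)-\{1-H(b)\}-2bf(b).$$

For $u\ge H(b)$, the left side is zero. Integrate with respect to $\mu$, and let $b\to\infty$ along a sequence with $bf(b)\to0$, which exists because $f$ is integrable. This gives the claim.

By A2, the $\xi_i$ are centered, have a common variance matrix, and are bounded in $L^r$. So $\bar\xi_n=O_p(n^{-1/2})$ by (10).

Let $\hat t=o_p(1)$, and choose $\rho_n\to0$ with $\|\hat t\|+n^{-1/2}=o_p(\rho_n)$. By (9), for a fixed $s\ne0$,

$$0\le S_n(\rho_ns)-S_n(\hat t)=\rho_n^2\{Cs^\top Qs+o_p(1)\}.$$

As $C\neq0$, it follows that $C>0$. Now put $t^*=C^{-1}Q^{-1}\bar\xi_n=O_p(n^{-1/2})$. By (9) again,

$$0\ge S_n(\hat t)-S_n(t^*)=C(\hat t-t^*)^\top Q(\hat t-t^*)+o_p(\|\hat t-t^*\|^2+1/n).$$

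Thus $\hat t-t^*=o_p(n^{-1/2})$, which is (6). Since $\alpha_m\le\beta_m$, the central limit theorem and the Cramér–Wold device give (7). For uncorrelated scores, $\operatorname{var}(n^{-1/2}\sum_i\xi_i)=\operatorname{var}(\xi_1)$ for all $n$. □

*Proof of Theorem 3.1(i):* Split the sample into $m$ arithmetic progressions of step $m$, and couple each with an independent sequence. The sets $\{(x,\varepsilon):|\varepsilon-x^\top t|\le z\}$ are differences of nested half-spaces. So the Vapnik–Chervonenkis theorem gives

$$\limsup_nE\sup_{t,z}|H_{n,t}(z)-EH_{n,t}(z)|\le\beta_m.$$

As $m$ is arbitrary, the limit is zero.

Next, $W_n(u)=n^{-1}\sum_{i:v_i>u}w(v_i)$ converges uniformly to the Lipschitz function $W$, and

$$S_n(t)=\int_0^\infty W_n\{H_{n,t}(z)\}\,2z\,dz.$$

The part of this integral over $[0,M]$ is therefore $L_{n,M}(t)+o_p(1)$, uniformly in $t$. The rest is nonnegative. At $t=0$, it is at most $Kn^{-1}\sum_i(\varepsilon_i^2-M^2)_+$, whose mean tends to zero as $M\to\infty$. Thus $S_n(0)\to L^0$ in probability. Under Assumption ID, $\inf_{\|t\|\ge\rho}S_n(t)>S_n(0)$ with probability tending to one, which proves consistency.

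It remains to verify Assumption ID when $f$ is nonincreasing on $[0,\infty)$. As in Anderson (1955), the integrand in

$$h(z,a)=H(z)-P(|\varepsilon_1-a|\le z)=\int_0^{|a|}\{f(z-y)-f(z+y)\}\,dy$$

is nonnegative. For $\|s\|=1$ and $\lambda>0$, Hölder's inequality gives

$$s^\top Qs\le\lambda^2+KP(|x_i^\top s|\ge\lambda)^{1-2/r}.$$

So for some small $\lambda\in(0,1)$, we have $P(|x_i^\top s|\ge\lambda)\ge\lambda$ for all $i$ and all such $s$. Consequently,

$$EH_{n,t}(z)\le H^*(z):=H(z)-\lambda h(z,\lambda\rho)\qquad\text{for }\|t\|\ge\rho.$$

Since $W$ is nonincreasing, $W(EH_{n,t})\ge W(H^*)\ge W(H)$.

Because $C\ne0$, there is $z>0$ with $f'(z)<0$ and $w\{H(z)\}>0$. At this point $H^*(z)<H(z)$, and left-continuity of $w$ gives $W\{H^*(z)\}>W\{H(z)\}$. By continuity, $\int_0^\infty W\{H^*(z)\}2z\,dz>L^0$. The same holds for the integral over $[0,M]$ with $M$ large, which is Assumption ID. □

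*Proof of Corollary 3.2:* The consistency proof uses only that the sample weights are nonnegative and uniformly $O_p(1)$, and that $W_n\to W$ uniformly in probability. These facts hold for $\hat w_n$. It thus suffices to establish (9) for the two-step objective.

Suppose first that $\hat d_j=d_j$. The measure $\hat\mu$ representing $\hat w_n$ satisfies $|\hat\mu|\le O_p(1)\,\nu$. Proposition 3.3 therefore gives (9) with coefficients $\int Z_u\,d\hat\mu$ and $\int c\,d\hat\mu$.

To replace $\hat\mu$ by $\mu$, let $\pi(d_j)=d_j$, and let $\pi(u)=\lfloor mu\rfloor/m$ for all other $u$. On each of the finitely many level sets of $\pi$, the mass of $\hat\mu-\mu$ is $o_p(1)$. Hence $\int\sqrt nZ_{\pi(u)}\,d(\hat\mu-\mu)=o_p(1)$ for fixed $m$. By (10) and Fubini's theorem,

$$E\int\sqrt n\|Z_u-Z_{\pi(u)}\|\,d\nu\le K\int_0^1\|\varepsilon_1I(|U_1-u|\le1/m)\|_r\,du\le Km^{-1/r}.$$

Letting $m\to\infty$ shows that $\int Z_u\,d(\hat\mu-\mu)=o_p(n^{-1/2})$. In the same way $\int c\,d(\hat\mu-\mu)=o_p(1)$, because $\int|c-c\circ\pi|\,d\nu\to0$ by (11) and the almost everywhere continuity of $c$. This proves (9).

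In general, $|\hat d_j-d_j|\le n^{-\alpha/2}$ with probability tending to one. So it suffices that Proposition 3.3 remain true with each $|R_{d_j}(t)|$ replaced by

$$\max_{|u-d_j|\le n^{-\alpha/2}}\big|T_u(t)-T_u(0)+2t^\top Z_{d_j}-c(d_j)\,t^\top Qt\big|.$$

In Lemma A.2, choose $\gamma\le\alpha$, so that $n^{-\alpha/2}\le\delta^\gamma$. Step 1 is unchanged. Step 2 places the order statistics for all these $u$ in $\{z:|H(z)-d_j|\le3\delta^\gamma\}$. Steps 3 and 4 hold with this interval in place of $A_{d_j}$, since at an atom they use only that $|H-d_j|=O(\delta^\gamma)$ on it. Lemma A.3 is then applied to each $T_u$ separately, and the summation over scales is unchanged. □

## References

Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance* 26, 1505–1518.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

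Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts 112, Amsterdam.

Čížek, P. (2006). Least trimmed squares in nonlinear regression under dependence. *Journal of Statistical Planning and Inference* 136, 3967–3988.

Čížek, P. (2007). Efficient robust estimation of regression models. CentER Discussion Paper 2007-87, Tilburg University.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

Gotoh, J., Takeda, A., and Tono, K. (2018). DC formulations and algorithms for sparse optimization problems. *Mathematical Programming* 169, 141–176.

Heiler, S., and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. *Statistics* 19, 173–184.

Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. *Annals of Probability* 12, 141–153.

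Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium* 1, 221–233.

Mašíček, L. (2004a). *Diagnostics and Sensitivity of Robust Models.* Ph.D. thesis, Charles University, Prague. (As described in Čížek, 2007.)

Mašíček, L. (2004b). Optimality of the least weighted squares estimator. *Kybernetika* 40, 715–734.

Pollard, D. (1990). *Empirical Processes: Theory and Applications.* Institute of Mathematical Statistics, Hayward.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2(3), 21–41.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B, Reidel, Dordrecht, 283–297.

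Víšek, J. Á. (2002). The least weighted squares I, II. *Bulletin of the Czech Econometric Society* 9.

Víšek, J. Á. (2006). The least trimmed squares, Parts I–III. *Kybernetika* 42, 1–36, 181–202, 203–224.

Zhou, K., and Yuan, M. (2026). Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.

Zuo, Y. (2023). Asymptotics for the least trimmed squares estimator. arXiv:2210.06460, version of October 2023.
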